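\documentclass{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\oC}{\overline{C}}

\begin{document}

\title{On the hardness of choosing the penalty parameter in the proximal DC approach for the quadratic assignment problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Hardness of choosing the penalty parameter}
\institute{}
\maketitle

\begin{abstract}
The proximal DC algorithm of Jiang, Zhao and Ding for the quadratic assignment problem (QAP) depends on a penalty parameter. They observed that the optimality gap oscillates with this parameter, and they select it by bisection. We determine how wild the dependence can be when the algorithm starts at the least-norm solution of the doubly nonnegative relaxation, solves its subproblems exactly, and takes the largest proximal step allowed by its convergence theorem. For every integer quadratic function $g$ of $m$ signs, we construct in polynomial time a QAP with optimal value $\min g$ and $2^m$ intervals of parameters, one for each sign vector $s$, on which the algorithm returns a permutation of value $g(s)$. Each of these runs takes polynomially many iterations, and the penalty is exact on all the intervals. Consequently, the result of the best parameter is NP-hard to approximate within any factor. Moreover, under a suitable polynomial iteration limit, the worst-case number of oscillations of the gap for problems of order $n$ is $2^{n^{\Theta(1)}}$.
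\end{abstract}

\section{Introduction}

The quadratic assignment problem (QAP) of Koopmans and Beckmann \cite{KB} is
\begin{equation}\label{qap}
\min\{\langle X,AXB+C\rangle \mid X \text{ is an } n\times n \text{ permutation matrix}\},
\end{equation}
where $A$ and $B$ are symmetric. It is NP-hard even to approximate \cite{SG}. Strong lower bounds come from replacing ${\rm vec}(X){\rm vec}(X)^T$ by a doubly nonnegative (DNN) matrix \cite{ZKRW,PR}. With $\oC=B\otimes A+{\rm Diag}({\rm vec}\,C)$, the DNN relaxation minimizes $\langle\oC,Y\rangle$ over
\[
\Omega=\Big\{Y\succeq0,\ Y\ge0 \ \Big|\ \sum_iY^{ii}=I,\ \ {\rm tr}\,Y^{ij}=\delta_{ij},\ \ \langle E,Y\rangle=n^2\Big\},
\]
where $Y^{ij}$ are the $n\times n$ blocks of $Y$.

Jiang, Zhao and Ding \cite{JZD} turned this relaxation into a method for finding permutations. They showed that the rank one matrices in $\Omega$ are exactly the lifted permutations. Following Gao and Sun \cite{GS}, they penalize the rank by a difference of convex (DC) functions:
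\begin{equation}\label{pen}
\min_{Y\in\Omega}\ f_\rho(Y):=\langle\oC,Y\rangle+\rho(\|Y\|_*-\|Y\|_2).
\end{equation}
Since $\|Y\|_*=n$ on $\Omega$, their proximal DC algorithm (DCA) is the iteration
\begin{equation}\label{dca}
Y^{k+1}=\Pi_\Omega\big(Y^k-\sigma(\oC-\rho W^k)\big),\qquad W^k\in\partial\|\cdot\|_2(Y^k),
\end{equation}
which stops when $Y^{k+1}=Y^k$. Their convergence theorem assumes that $\sigma\le1/\|\oC+\rho I\|$. They report gap zero on 69 of 107 test problems. These results rest on a good choice of $\rho$. Their Figure 1 shows that the gap can move up and down as $\rho$ increases, and they search for $\rho$ by bisection. This raises the question whether some efficient search can always do as well as the best $\rho$.

Later theory has concentrated on the global minimizers of \eqref{pen}. Qian, Pan and Liu \cite{QPL} studied the calmness condition under which such penalties are exact. Qian, Pan, Bi and Qi \cite{QPBQ} proved that \eqref{pen} is exact for large $\rho$ without assuming it. For a penalty on cardinality constraints, Ku\v{z}el, Koniorczyk and Povh \cite{KKP} showed that the least exact parameter is NP-hard to compute. Paths of global minimizers can have exponentially many pieces, as they do for support vector machines \cite{GJM} and the Lasso \cite{MY}. However, the unpenalized cost is monotone along such a path, and the minimizers of \eqref{pen} no longer change once the penalty is exact. So these results do not describe the oscillation. Lower bounds on parameter tuning are also known in data-driven algorithm design, by bit extraction \cite{LNN} and, for gradient descent, by piecewise quadratic objectives with a clock coordinate \cite{Sharma}. In those constructions the nonlinearity is designed for the purpose. In \eqref{pen} the feasible set and the nonconvex term are prescribed, and only the linear cost is free. We know of no earlier lower bound on how the output of \eqref{dca} depends on $\rho$.

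In this paper, we show that the single number $\rho$ can encode an entire solution. We work under the following assumption. The paper \cite{JZD} allows any initial point, and we take the natural one, a solution of \eqref{pen} for $\rho=0$.

\begin{assumption}\label{ass}
The point $Y^0$ is the optimal solution of least Frobenius norm of the DNN relaxation. The projections in \eqref{dca} are exact, and $\rho$ and $\sigma$ are constant during a run.
\end{assumption}

Given an integer quadratic function $g$ on $\{\pm1\}^m$, Theorem \ref{thm:main} provides a QAP of polynomial size with optimal value $\min g$ on which the DCA returns every value $g(s)$, in Gray code order, as $\rho$ crosses a short interval. The penalty is exact on this interval, and $\sigma$ may be any continuous function of $\rho$ with $0<\sigma\rho\le1$. For $\sigma=1/\|\oC+\rho I\|$ these runs take polynomially many iterations. Hence, unless ${\rm P}={\rm NP}$, no polynomial-time method can always come within a prescribed factor of the best-tuned DCA. The gap and the rank can both oscillate $2^{n^{\Omega(1)}}$ times. For the gap, we show that this is optimal up to the power of $n$ when the number of iterations is polynomial.

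The proof has three parts. Sections \ref{sec:face} and \ref{sec:flow} show that the DCA can imitate the gradient flow of a quadratic function on a box. Section \ref{sec:tent} programs such a flow, by an external force, to iterate a tent map and record the itinerary. Section \ref{sec:inst} generates the force inside the QAP by a clock whose speed depends on $\rho$. The clock starts at the DNN optimum and ends at a point of zero cost, so that only $g(s)$ remains. The idea of driving a symmetric system by a heavily weighted clock is known from the work of \v{S}\'{\i}ma and Orponen \cite{SO} on Hopfield networks, and the coding of tent map itineraries is classical.

We use the following notation. The norm $\|\cdot\|$ is Euclidean or Frobenius, $\|\cdot\|_*$ and $\|\cdot\|_2$ are the nuclear and spectral norms, and $\Pi$ is the metric projection. The vector and the matrix of all ones are $\one$ and $E$. We write $a_\pm=\max\{\pm a,0\}$, and ${\rm clip}$ for the coordinatewise projection onto $[-1,1]$. A function of signs is identified with its multilinear polynomial $\psi$, and $|\psi|$ is the sum of the absolute values of its nonconstant coefficients. All constants in $O(\cdot)$ are absolute.

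\section{A binary face of the DNN relaxation}\label{sec:face}

Let $N\ge4R$ and $n=N+R$. For $z\in\{\pm1\}^R$, let $X(z)$ be the permutation matrix that exchanges $2i-1$ and $2i$ when $z_i=-1$ and fixes all other indices. Call a cell of an $n\times n$ matrix \emph{forbidden} if every $X(z)$ vanishes there. Let $D$ be the diagonal $0$--$1$ matrix of order $n^2$ that marks the forbidden cells.

We have ${\rm vec}\,X(z)=V\binom{\sqrt N}{z}$ for a matrix $V$ with orthonormal columns. Let $\F$ be the set of matrices
\[
Y(x,S)=V\begin{pmatrix}N&\sqrt N\,x^T\\ \sqrt N\,x&S\end{pmatrix}V^T
\]
for which
\begin{equation}\label{rlt}
S\succeq xx^T,\qquad S_{ii}=1,\qquad 1+ax_i+bx_j+abS_{ij}\ge0\quad(a,b=\pm1).
\end{equation}
These matrices are DNN and lie in the affine hull of the lifted permutations $Y(z):=Y(z,zz^T)$. Thus $\F\subseteq\Omega$. Note that
\begin{equation}\label{metric}
\|Y(x,S)-Y(x',S')\|^2=2N\|x-x'\|^2+\|S-S'\|^2 .
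\end{equation}

For $Y=Y(x,S)\in\F$, let $\E_Y$ be the linear functional on quadratic polynomials with $\E_Y1=1$, $\E_Yz_i=x_i$ and $\E_Yz_iz_j=S_{ij}$. It is nonnegative on the products $(1\pm z_i)(1\pm z_j)$, and $\E_Y\psi^2\ge(\E_Y\psi)^2$ for affine $\psi$. For any sign vector $z$, \eqref{rlt} gives $|S_{ij}-z_iz_j|\le|x_i-z_i|+|x_j-z_j|$. Therefore
\begin{equation}\label{lip}
|\E_Y\psi-\psi(z)|\le|\psi|\,\|x-z\|_1,\qquad \|Y-Y(z)\|^2\le3N\|x-z\|^2 .
\end{equation}

\begin{lemma}\label{lem:dist}
Every $Y\in\Omega$ satisfies ${\rm dist}(Y,\F)\le2n^2\langle D,Y\rangle$.
\end{lemma}
\begin{proof}
Write $Y$ as the Gram matrix of vectors $v_\alpha$ indexed by the cells. By the constraints, the vectors in any row or column of cells are orthogonal and add up to a unit vector. The sum of all the vectors has norm $n$, so these $2n$ unit vectors are equal to one vector $v_0$. Hence, if $v$ is a sum of some of the vectors in one row, then
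\begin{equation}\label{gram}
0\le\langle v_\gamma,v\rangle\le\langle v_\gamma,v_0\rangle=Y_{\gamma\gamma}\quad\text{for every cell }\gamma.
\end{equation}

Define new vectors $v'_\alpha$. In the $i$th $2\times2$ diagonal block, put $v_{(2i-1,2i-1)}$ on both diagonal cells and $v_0-v_{(2i-1,2i-1)}$ on the other two. Put $v_0$ on the remaining diagonal cells and $0$ on the forbidden cells. Each new vector is a sum of old vectors from one row, so the new Gram matrix $Y'$ is nonnegative. The vectors $2v_{(2i-1,2i-1)}-v_0$ have norm one. If $S$ is their Gram matrix and $x$ lists their inner products with $v_0$, then $Y'=Y(x,S)\in\F$.

By the row and column sums, $v'_\alpha-v_\alpha$ is a combination of forbidden vectors with coefficients in $\{0,\pm1\}$. So \eqref{gram} gives
\[
|Y'_{\alpha\beta}-Y_{\alpha\beta}|\le|\langle v'_\alpha-v_\alpha,v'_\beta\rangle|+|\langle v_\alpha,v'_\beta-v_\beta\rangle|\le2\langle D,Y\rangle
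\]
for each of the $n^4$ entries. \qed
\end{proof}

With a quadratic function $\phi(z)=z^TGz+\sum_i\phi_iz_i+\phi_0$, where $G$ is symmetric with zero diagonal, we associate an instance ${\rm QAP}(\phi,N)$. Set
\[
A_{2i-1,2j-1}=G_{ij},\qquad C_{2i-1,2i-1}=-C_{2i-1,2i}=\phi_i,\qquad C_{nn}=\phi_0,
\]
and $B_{ij}=(-1)^{i+j}$ for $i,j\le2R$. Let $\oC_0$ be the lifted cost when all other entries are zero. Then give each forbidden cell of $C$ the value $M$, the least integer above $2n^2(\|\oC_0\|+2)$. Thus $\oC=\oC_0+MD$. The permutation $X(z)$ has value $\phi(z)$, and so $\langle\oC,Y\rangle=\E_Y\phi$ on $\F$.

\begin{lemma}\label{lem:face}
Consider ${\rm QAP}(\phi,N)$ with $0\le\rho\le2$. All global minimizers of \eqref{pen} lie in $\F$. If $Y^k\in\F$, then $Y^{k+1}\in\F$.
\end{lemma}
\begin{proof}
On $\Omega$, the function $f_\rho-M\langle D,\cdot\rangle$ has Lipschitz constant $\|\oC_0\|+2$. So the first claim follows from Lemma \ref{lem:dist}. For the second, put $G^k=\oC_0-\rho W^k$, $Z=\Pi_\F(Y^k-\sigma G^k)$ and $\Delta=Y^k-\sigma G^k-Z$. Then $\Delta$ is normal to $\F$ at $Z$, and $\|\Delta\|\le\sigma\|G^k\|$. For $Y\in\Omega$ we get
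\[
\langle\Delta-\sigma MD,Y-Z\rangle\le\|\Delta\|\,{\rm dist}(Y,\F)-\sigma M\langle D,Y\rangle\le0.
\]
This means that $Y^{k+1}=Z$. \qed
\end{proof}

\begin{lemma}\label{lem:spec}
For $Y=Y(x,S)\in\F$, the subgradient $W(Y)$ of $\|\cdot\|_2$ is unique and continuous in $Y$. There is a quadratic polynomial $\omega$ with $|\omega|\le10R^2/N$ such that
\[
\langle W(Y),Y'\rangle=2x^Tx'+\E_{Y'}\omega\quad\text{for all }Y'=Y(x',S')\in\F.
\]
Moreover, $n-\|Y\|_2\ge\frac12(R-\|x\|^2)$.
\end{lemma}
\begin{proof}
The largest eigenvalue $\lambda$ lies in $[N,N+R]$, and the others add up to at most $R$. So $\lambda$ is simple, and $W(Y)$ is its eigenprojection. An eigenvector is $V\binom{\sqrt N}{\xi}$ with $\xi=N(\lambda I-S)^{-1}x$. The spectrum of $\lambda I-S$ lies in $[N-R,N+R]$. Hence $\|\xi\|\le\frac43\sqrt R$ and $\|\xi-x\|\le\frac43R^{3/2}/N$. Now
\[
\langle W(Y),Y'\rangle=\E_{Y'}\,\frac{N+2\xi^Tz+(\xi^Tz)^2/N}{1+\|\xi\|^2/N}.
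\]
Subtracting $2x^Tz$ from this polynomial leaves a polynomial $\omega$ with
\[
|\omega|\le2\|\xi-x\|_1+2\|\xi\|_1\|\xi\|^2/N+\|\xi\|_1^2/N\le10R^2/N.
\]
Finally, split $V^TYV$ into $\binom{\sqrt N}{x}\binom{\sqrt N}{x}^T$ and $0\oplus(S-xx^T)$, and evaluate both at the unit eigenvector. This gives $\lambda\le N+\|x\|^2+(\|\xi\|^2/N)(R-\|x\|^2)$, where $\|\xi\|^2/N\le\frac12$. \qed
\end{proof}

In particular, a run in $\F$ that has stopped can be continued as a constant sequence, which still satisfies \eqref{dca}. We do so below.

\section{The DCA as a flow on a box}\label{sec:flow}

We need a notion of approximate solution for projected differential equations. Let $x:[t_0,t_1]\to[-1,1]$ be Lipschitz and let $v$ be integrable. The \emph{defect} of $x$ for the \emph{drift} $v$ is
\[
\int_{t_0}^{t_1}\max_{|a|\le1}\,(\dot x-v)(x-a)\,dt .
\]
The integrand is nonnegative. It vanishes exactly when $v-\dot x$ is normal to $[-1,1]$ at $x$.

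\begin{lemma}\label{lem:defect}
\begin{itemize}
\item[(i)] Replacing $v$ by $v'$ changes the defect by at most $2\int|v-v'|$. A smooth change of time $\tau(t)$ with $\dot\tau>0$ preserves the defect if $v$ is divided by $\dot\tau$.
\item[(ii)] Let $x$ have defect at most $\varepsilon$, and let $\underline x$ be a Lipschitz path in $[-1,1]$ with $\underline x(t_0)\le x(t_0)$ and $\dot{\underline x}\le v$. Then $x\ge\underline x-\sqrt{2\varepsilon}$. The symmetric statement holds for upper barriers.
\item[(iii)] Let $x,x'$ be paths in $[-1,1]^d$ whose coordinates have defect at most $\varepsilon$ for the drifts $F(t,x)$ and $F(t,x')$, where $F(t,\cdot)$ is $\Lambda$-Lipschitz. Then
\[
\|x(t)-x'(t)\|^2\le e^{2\Lambda(t-t_0)}\big(\|x(t_0)-x'(t_0)\|^2+4d\varepsilon\big).
\]
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows from the definition. For (ii), where $x<\underline x$ the derivative of $\frac12(\underline x-x)_+^2$ is at most $(\dot x-v)(x-\underline x)$, and hence at most the integrand. For (iii), take $a=x_i'$ in the integrand of $x_i$ and $a=x_i$ in that of $x_i'$. Add the inequalities and apply Gr\"onwall's lemma. \qed
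\end{proof}

Divide the $R$ signs into $d$ blocks of sizes $r_1,\dots,r_d$, and let $\bar z\in[-1,1]^d$ be the vector of block averages of $z$. Call $Y(x,S)$ \emph{block invariant} if $(x,S)$ is unchanged by permutations within the blocks. Given iterates $Y^k=Y(x^k,S^k)$, put $h=\sigma/N$. Let $\bar x(t)$ be the piecewise linear path with $\bar x(kh)=\bar x^k$.

\begin{proposition}\label{prop:flow}
Let $q$ be a quadratic polynomial in $d$ variables whose quadratic part has a matrix $Q$ with $Q\succeq-3I$ and $Q_{ii}\le3r_i$. Let $\phi(z)=q(\bar z)$, $\Theta\ge1$ and $0<\varepsilon<1$. Suppose that $\min_ir_i\ge(36d\Theta/\varepsilon)^2$, and that $N$ exceeds a suitable fixed polynomial in $R$, $\Theta$, $1/\varepsilon$ and the largest absolute coefficient of $q$.

Run the DCA on ${\rm QAP}(\phi,N)$ with $0<\rho,\sigma\le2$ from a block invariant $Y^0\in\F$. Then each $\bar x_i$ has defect at most $\varepsilon$ on $[0,\Theta]$ for the drift
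\begin{equation}\label{drift}
\rho\,\bar x_i-\frac1{2r_i}\,\partial_iq(\bar x).
\end{equation}
\end{proposition}
\begin{proof}
The iterates lie in $\F$ by Lemma \ref{lem:face}. Permutations within the blocks act on $\F$ as isometries that preserve $\E_Y\phi$ and $\|Y\|_2$. Each step is unique, so all iterates are block invariant.

Write $\Delta x^k=x^{k+1}-x^k$ and $\Delta S^k=S^{k+1}-S^k$. As in \cite{JZD}, convexity of $\|\cdot\|_2$ and optimality of $Y^{k+1}$ give $\|Y^{k+1}-Y^k\|^2\le2\sigma(f_\rho(Y^k)-f_\rho(Y^{k+1}))$. The range of $f_\rho$ on $\F$ has length at most $\Gamma:=2|\phi|+2R$. Hence
\begin{equation}\label{energy}
\sum_k\big(2N\|\Delta x^k\|^2+\|\Delta S^k\|^2\big)\le2\sigma\Gamma .
\end{equation}
The projection in \eqref{dca} satisfies
\begin{equation}\label{vi}
\big\langle Y^{k+1}-Y^k+\sigma(\oC-\rho W^k),\,Y^{k+1}-Z\big\rangle\le0\qquad(Z\in\F).
\end{equation}

Fix $i$ and $a\in[-1,1]$. Put $\alpha=(\min_jr_j)^{-1/2}$ and $\delta=\bar x_i^{k+1}-a$. Let $\hat x$ be $\bar x^{k+1}$ with $\alpha\delta$ subtracted from coordinate $i$. Take for $Z$ the expectation of $Y(z)$, where the signs are independent and those in block $j$ have mean $\hat x_j$.

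For every $Y\in\F$ we have $\E_Y\phi=q(\bar x)+\langle Q,\Sigma\rangle$, where $\Sigma=\E_Y\bar z\bar z^T-\bar x\bar x^T$ is positive semidefinite with diagonal entries at most one. For $Z$, this matrix is diagonal with entries at most $1/r_j$. The assumptions on $Q$ therefore give
\[
\langle\oC,Y^{k+1}-Z\rangle\ge q(\bar x^{k+1})-q(\hat x)-6d\ge\alpha\delta\,\partial_iq(\bar x^{k+1})-12r_i\alpha^2-6d .
\]
Insert this bound and Lemma \ref{lem:spec} into \eqref{vi}, and use \eqref{metric}. Two matrices $S$ satisfying \eqref{rlt} differ by at most $2R$ in norm. Dividing by $2\sigma r_i\alpha$, where $r_i\alpha\ge1/\alpha\ge1$, we obtain
\[
\Big(\frac{\Delta\bar x_i^k}{h}-\rho\bar x_i^k+\frac{\partial_iq(\bar x^{k+1})}{2r_i}\Big)(\bar x_i^{k+1}-a)\le9d\alpha+\frac{20R^2}N+\frac{R\|\Delta S^k\|}\sigma .
\]

For $t\in[kh,(k+1)h]$, keep the difference quotient and replace the other occurrences of $\bar x^k$ and $\bar x^{k+1}$ by $\bar x(t)$. This changes the left side by at most $\|\Delta x^k\|^2/h+\Lambda\|\Delta x^k\|$, where $\Lambda$ is polynomial in $d$ and the coefficients of $q$. At most $2\Theta/h$ steps meet $[0,\Theta]$. We integrate, using \eqref{energy} and the Cauchy--Schwarz inequality. The defect is at most
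\[
18d\Theta\alpha+\frac{40\Theta R^2}N+2R\sqrt{\frac{\Theta\Gamma}N}+\frac{2\Gamma}N+2\Theta\Lambda\sqrt{\frac{2\Gamma}N}.
\]
The first term is at most $\varepsilon/2$. So is the sum of the others for polynomially large $N$, independently of $\sigma$. \qed
\end{proof}

\section{A forced system with exponentially many outputs}\label{sec:tent}

In this section, we construct a system whose final state depends very sensitively on its speed $\nu$. Its variables are $u=(y_1,y_2,y_3,p_0,\dots,p_m)$ and $\ell=(\ell_1,\dots,\ell_m)$, all in $[-1,1]$. The vector $y$ carries a real signal, and its indices are read modulo 3. The variable $\ell_j$ stores the $j$th bit. The switch $p_j$ allows that bit to be written, and $p_0$ erases all bits. Put
\[
H=\tfrac1{100}(9I_3-2E_3)\oplus0,\qquad \chi_j(u)=\tfrac14(y_j-y_{j-1})+\tfrac12(1+p_j)-(1+p_0).
\]
Given a force $b$, an \emph{$\varepsilon$-solution at speed $\nu$} is a path each of whose coordinates has defect at most $\varepsilon$ for the drifts
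\begin{equation}\label{forced}
u:\ \ \nu\,(Hu+b(t)),\qquad\quad \ell_j:\ \ \nu\,(\ell_j+\chi_j(u)).
\end{equation}
Its initial point is arbitrary.

\begin{proposition}\label{prop:tent}
There are absolute constants $\eta\in(0,\frac1{10}]$ and $\varepsilon_0>0$ such that, for each $m$, one can compute in polynomial time a force $b$ on an interval $[0,L]$ with the following properties.
\begin{itemize}
\item[(i)] The force is continuous and piecewise linear with rational data. It has $O(m)$ breakpoints, $L=O(m)$, and $b(0)=b(L)=(H-I)\one$. The values and slopes of its coordinates are $O(1)$.
\item[(ii)] Suppose that for each $\vartheta\in[-\eta,\eta]$ an $\varepsilon_0$-solution at speed $1/(1+\vartheta)$ is given, whose value at each time is continuous in $\vartheta$. Then there are disjoint closed intervals $I_s\subseteq[-\eta,\eta]$, $s\in\{\pm1\}^m$, of positive length and in reflected Gray code order, such that
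\[
\|(u,\ell)(L)-(-\one,s)\|_\infty\le\tfrac1{200}\qquad\text{for }\vartheta\in I_s.
\]
\end{itemize}
\end{proposition}
\begin{proof}
We first describe an ideal program made of two operations. A \emph{kick} by a vector $a$ maps $u$ to ${\rm clip}(u+\nu a)$ and fixes $\ell$. A \emph{wait} follows the solution of \eqref{forced} with $b=0$ and defect zero for a given time. This solution exists because the drift is Lipschitz \cite{Brezis}. By Lemma \ref{lem:defect}, it is unique and depends continuously on its initial point and on $\nu$.

A kick by $\pm3$ sends a coordinate to $\pm1$. To \emph{reset} a coordinate is to kick it by $3$ and then by $-1$, which leaves it at $1-\nu$. Let
\[
\kappa=\tfrac1{200},\qquad \mathcal J_-=[-9\kappa,-3\kappa],\qquad \mathcal J_+=[\kappa,3\kappa],\qquad t_0=\tfrac{100}3\ln2 .
\]
On the variables $y$ we have $e^{t_0H}=8I-2E$.

\emph{Stage $0$.} Reset $y$, send $p_0$ to $1$ and the other switches to $-1$, and wait for a time $t_*\ge3$. During the wait $y={\rm clip}((1-\nu)e^{3\nu t/100})\one$ and $\chi_j=-2$. So the stage ends with $\ell=-\one$. Once $\eta$ is fixed, we choose $t_*$ so large that it also ends with $y=\pm\one$ for $\vartheta=\pm\eta$.

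\emph{Stage $j$, for $1\le j\le m$.} This stage consists of five steps.
\begin{itemize}
\item[(a)] Reset $y_{j-1}$ and $y_{j+1}$. Send $p_j$ to $1$ and the other switches to $-1$.
\item[(b)] Wait for the time $t_0$.
\item[(c)] Send $p_j$ to $-1$ and reset $y_{j+1}$. Kick $y_j$ and $y_{j-1}$ by $-1$ and then by $1$.
\item[(d)] Wait for the time $t_0$.
\item[(e)] Kick $y_{j+1}$ by $24\kappa$.
\end{itemize}
Suppose that $\nu=1$, and that the stage begins with $y_j=a\in\mathcal J_{s_j}$ and
\[
\|\ell-(s_1,\dots,s_{j-1},-1,\dots,-1)\|_\infty\le\kappa/2 .
\]
Then $(y_j,y_{j-1},y_{j+1})$ equals $(a,0,0)$ after (a), $(6a,-2a,-2a)$ after (b), and $(6a_+,2a_-,0)$ after (c). The bounds on $y$ are inactive during the waits, since $\|y\|\le144\kappa<1$. The stage thus ends with
\begin{equation}\label{tent}
y_{j+1}=24\kappa-12a_+-4a_- .
\end{equation}
This tent map takes both $\mathcal J_-$ and $\mathcal J_+$ onto $[-12\kappa,12\kappa]$. It increases on the first interval and decreases on the second.

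During (b), the drift of $\ell_j$ is $1+\ell_j+\frac14ae^{9t/100}$. If $a\ge\kappa$, then $\ell_j$ reaches $1$ by the time $\ln1601<t_0$. If $a\le-3\kappa$, the drift is at most $-\kappa/4$, and $\ell_j$ reaches $-1$ by the time $2$. For $i\ne j$ during (b), and for all $i$ during (d), we have $|\chi_i|\le\frac12$. So $\ell_i$ moves to the nearer endpoint at speed at least $\frac14$ and stays there. Hence the stage ends with $\ell=(s_1,\dots,s_j,-1,\dots,-1)$ exactly.

\emph{Stage $m+1$.} Send $u$ to $-\one$.

We now turn the program into a force. Fix a small rational $\delta>0$. Replace each kick by a triangular pulse of duration $\delta$ whose integral is the kick vector, and round each waiting time to a multiple of $\delta$. Prepend to stage $0$ an interval of length $\delta$ on which $b$ passes linearly from $(H-I)\one$ to $0$, and append the reverse passage to stage $m+1$. Each stage uses a bounded number of vector kicks, so (i) holds.

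During a pulse, an $\varepsilon$-solution has defect $\varepsilon+O(\delta)$ for the drift $\nu b$ in $u$ and the drift $0$ in $\ell$. Each coordinate of $b$ keeps its sign, so ${\rm clip}(u+\nu\int b)$ has defect zero. By Lemma \ref{lem:defect}(iii), the pulse reproduces the kick up to $O(\sqrt{\varepsilon+\delta})$ in each coordinate. The two added intervals reproduce the identity in the same way.

For each $i$, the six variables $(y,p_0,p_i,\ell_i)$ form a closed subsystem. Lemma \ref{lem:defect}(iii), applied to this subsystem, shows that a wait of fixed length is reproduced with an error that tends to zero with $\varepsilon$ and $\delta$. On these subsystems only a bounded number of different stages occur, whatever $m$ is. Each is a composition of maps that are uniformly continuous in the state and in $\nu$.

We can therefore fix absolute constants in the following order. First choose $\eta$ so that, for $|\vartheta|\le\eta$, each ideal stage $j\ge1$ is within $\kappa/4$ of its version for $\nu=1$ in the maximum norm. Then choose $t_*$. Finally choose $\delta$ and $\varepsilon_0$ so that every $\varepsilon_0$-solution reproduces each ideal stage within $\kappa/4$, from whatever state it enters that stage.

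To prove (ii), we construct for each word $s$ of length $j\le m$ an interval $I_s$ with two properties at the end of stage $j$. On all of $I_s$, the vector $\ell$ is within $\kappa/2$ of $(s,-1,\dots,-1)$. Moreover, $y_{j+1}\le-10\kappa$ at one endpoint and $y_{j+1}\ge10\kappa$ at the other. For $j=0$, the interval $[-\eta,\eta]$ has both properties.

Given $I_s$ with $j<m$, traverse it from the former endpoint to the latter. Let $I_{s-}$ run from the last point where $y_{j+1}=-9\kappa$ to the next point where $y_{j+1}=-3\kappa$. Define $I_{s+}$ in the same way with $\kappa$ and $3\kappa$. By continuity, these intervals exist, are disjoint, occur in this order, and are mapped onto $\mathcal J_-$ and $\mathcal J_+$. Our analysis of the ideal stage $j+1$ applies on them, and the actual stage differs from it by at most $\kappa/2$. By \eqref{tent}, both intervals inherit the two properties. The direction of traversal is kept in $I_{s-}$ and reversed in $I_{s+}$, which is the rule of the reflected Gray code. Stage $m+1$ then gives the stated estimate. \qed
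\end{proof}

The errors do not accumulate in this proof, because each interval is selected by the actual value of the signal. This is why polynomial accuracy in Proposition \ref{prop:flow} will suffice for exponentially many intervals.

\section{The DCA on the constructed QAP}\label{sec:inst}

\subsection{The instance}

Let $g$ be a multilinear quadratic polynomial in $m\ge2$ variables with integer coefficients. Its minimum over $[-1,1]^m$ is attained at a sign vector, and we denote it by $\min g$. Put $T=Km^2$, where $K$ is a sufficiently large absolute integer. Put $P=I-H$, so that $\frac12I\preceq P\preceq I$.

Define $\tilde b(\tau)=b(\tau-T)+P\one$ on $[T,T+L]$ and $\tilde b=0$ elsewhere. This function is continuous and piecewise linear, with breakpoints $\tau_1,\dots,\tau_J\in[T,2T]$. We have $J=O(m)$, and we may assume that $T\ge64(J+1)$. Let $\gamma_j=1/\tau_j$, and let $\beta_j$ be $\tau_j$ times the jump of the slope at $\tau_j$. Then
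\begin{equation}\label{ramps}
\tilde b(\tau)=\sum_j\beta_j(1-\gamma_j\tau)_+,\qquad\|\beta_j\|_\infty=O(T).
\end{equation}

We use one block of signs for each coordinate of $\ell$ and $u$, one for each of the clock variables $c_0,\dots,c_J$, and one for a variable $w$. Their sizes are, respectively,
\[
r_\ell=T^{32},\qquad r_u=T^{65},\qquad r_c=16\,T^{85},\qquad r_w=(8J+7)\,T^{85}.
\]
There are $d=O(m)$ blocks. Set
\[
\beta_0=0,\qquad\gamma_0=\frac{r_cr_w}{4Tr_cr_w+1},\qquad a_j=1-\gamma_j\quad(0\le j\le J).
\]
Then $\frac1{5T}\le\gamma_0\le\frac1{4T}$ and $\sum_ja_j\beta_j=\tilde b(1)=0$. With $U=u+\one$, define
\begin{align*}
q_0={}&r_c\sum_{j=0}^J\Big(c_j-1+a_j\frac{1-w}2+\frac{r_u}{r_c}\beta_j^TU\Big)^2\\
&+r_u\,U^TPU+2r_\ell\sum_{i=1}^m\big(\one^TU-\ell_i\chi_i(u)\big).
\end{align*}
We also regard $q_0$ as a function of the signs, through their block averages. Let $\Delta$ be a common denominator of the coefficients of this function, and put
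\[
\alpha=\frac1{10(1+|q_0|)},\qquad\rho_0=\frac{3\Delta\,(1+|g|+|g(0)|)}\alpha,\qquad q_1=\frac{w-1+g(\ell)}{\rho_0}.
\]
Thus $|q_1|\le\frac1{30}$. Our instance is ${\rm QAP}(\phi,N)$, where $\phi(z)=q(\bar z)$ and $q=q_0+q_1$.

We check the assumptions of Proposition \ref{prop:flow} for $\Theta=12T$ and $\varepsilon=T^{-14}$. The required block size is $O(T^{31})$. Each $\chi_i$ is a linear form in $U$ of norm less than $\sqrt2$. Hence the quadratic part of $q_0$ is at least
\[
\tfrac12r_u\|U\|^2-2r_\ell\sqrt{2m}\,\|U\|\|\ell\|\ \ge\ -\frac{4mr_\ell^2}{r_u}\|\ell\|^2\ \ge\ -\|\ell\|^2 .
\]
The matrix of the quadratic part of $q_1$ has norm at most one, so $Q\succeq-3I$. The diagonal entries of $Q$ for $\ell$, $u$, $c$ and $w$ are at most $0$, $2r_u$, $r_c$ and $r_w$. We take for $N$ a fixed power of $T$ that is large enough for Proposition \ref{prop:flow} and at least $100R^2$. The instance is computable in polynomial time, and both $n$ and $\|\oC\|$ are $m^{O(1)}$.

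\begin{lemma}\label{lem:inst}
\begin{itemize}
\item[(i)] We have $\E_Yq_0\ge0$ on $\F$. A sign vector is a zero of $q_0$ if and only if $u=-\one$, $c=\one$ and $w=1$.
\item[(ii)] The optimal value of the QAP is $\min g/\rho_0$. For every $\rho\ge\frac12$, the global minimizers of \eqref{pen} are exactly the lifted optimal permutations.
\item[(iii)] The point $Y^0$ of Assumption \ref{ass} lies in $\F$ and is block invariant. Its block values satisfy $w=-1$ and $c_j=\gamma_j$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The first two terms of $q_0$ are sums of squares. The coefficients of $\chi_i$ as a form in $U$ lie in $[-1,1]$, so the third term is a nonnegative combination of the functions $U_k(1\pm\ell_i)$. Thus $\E_Y$ is nonnegative on each term.

A sign vector is a zero exactly when $U=0$ and $1-c_j=a_j(1-w)/2$ for all $j$. If $w\ne1$, the equation for $j=0$ expresses $a_0$ as a fraction with denominator at most $r_cr_w$. But $a_0$ has denominator $4Tr_cr_w+1$ in lowest terms. So $w=1$ and $c=\one$.

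(ii) Let $\psi=\alpha q_0+q_1$, so that $|\psi|\le\frac15$. At a sign vector with $q_0=0$ we have $\psi=g(\ell)/\rho_0$. At any other sign vector,
\[
\psi\ge\alpha/\Delta+(\min g-2)/\rho_0>\min g/\rho_0 .
\]
Let $Y=Y(x,S)\in\F$ and let $z$ be a sign vector nearest to $x$. Then $R-\|x\|^2\ge\|x-z\|_1$. By (i), \eqref{lip} and Lemma \ref{lem:spec},
\[
f_{1/2}(Y)\ge\E_Y\psi+\tfrac14\|x-z\|_1\ge\min g/\rho_0+\tfrac1{20}\|x-z\|_1 .
\]
The value $\min g/\rho_0$ is attained by a permutation. With Lemma \ref{lem:face}, this proves (ii) for $\rho=\frac12$. Increasing $\rho$ raises $f_\rho$ only at matrices of higher rank.

(iii) The DNN optimal set lies in $\F$ by Lemma \ref{lem:face}. It is convex and invariant under permutations within the blocks, so its point of least norm is block invariant.

We claim that $\E_Yq_0$, $\E_Yw$ and $\E_Yg(\ell)$ can be minimized over $\F$ simultaneously. On the blocks of $\ell$, use the moments of a minimizer of $\E_Yg(\ell)$. Set all signs in the blocks of $u$ and $w$ to $-1$. On the block of $c_j$, use the knapsack moments of Grigoriev \cite{Grig}:
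\[
x=\gamma_j\one,\qquad S=\gamma_j^2E+\frac{1-\gamma_j^2}{r_c-1}\,(r_cI-E).
\]
They give the block average variance zero. They satisfy \eqref{rlt}, since the means and the off-diagonal entries are at most $\frac13$ in absolute value. Between these groups of signs put $S_{ik}=x_ix_k$. The resulting point of $\F$ has $\E_Yq_0=0$ and $\E_Yw=-1$, which proves the claim.

Hence every DNN optimal solution satisfies these two equations. Every affine function that is squared in $q_0$ then has mean zero. This gives $\E_YU=0$ and $\E_Yc_j=\gamma_j$. \qed
\end{proof}

\subsection{The trajectory}

Let $\rho=1+\theta$ with $\theta=\vartheta/T$ and $|\vartheta|\le\eta$, and let $0<\sigma\le2$. We denote the coordinates of $\bar x(t)$ by $c_j$, $w$, $u$ and $\ell$. Put
\[
\hat w=\frac{1+w}2,\qquad\mu=\frac{r_c}{2r_w}=\frac1{J+7/8},\qquad\zeta=\sum_{j=0}^Ja_j^2-J-\frac78 .
\]
Since $T\ge64(J+1)$, we have $\frac1{16}\le\zeta\le\frac18$, $\mu\ge64/T$ and $|\theta|\le\mu/64$. Using $\sum_ja_j\beta_j=0$ and $\mu\sum_ja_j^2=1+\mu\zeta$, we find that the drifts \eqref{drift} are
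\begin{equation}\label{system}
\begin{aligned}
c_j:&\quad\theta c_j+\gamma_j+a_j\hat w,\\
w:&\quad\theta w+\hat w+\mu\Big(\zeta(1-\hat w)-\sum\nolimits_ja_j(1-c_j)\Big),\\
u:&\quad\rho u-PU+\sum\nolimits_j\beta_j(1-c_j),\\
\ell_i:&\quad\rho\ell_i+\chi_i(u),
\end{aligned}
\end{equation}
up to errors of size $O(JmT^2r_u/r_c+mr_\ell/r_u+1/r_\ell)=O(T^{-17})$. By Proposition \ref{prop:flow} and Lemma \ref{lem:defect}(i), every coordinate has defect $O(T^{-14})$ on $[0,12T]$ for \eqref{system}.

The next lemma shows that the variables $c_j$ rise steadily while $w$ stays near $-1$. The slowest of them, $c_0$, releases $w$ after the program has ended. Define the clock time by $\dot\tau=1+\theta\tau$ and $\tau(0)=1$. It reaches $2T$ at a time $t_1\le3T$.

\begin{lemma}\label{lem:clock}
On $[0,t_1]$ we have $c_j=\min\{1,\gamma_j\tau\}+O(T^{-3})$ for all $j$. On $[t_1,12T]$ we have $c_j=1-O(T^{-3})$ for $j\ge1$. On $[11T,12T]$, both $c_0$ and $w$ are $1-O(T^{-7})$.
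\end{lemma}
\begin{proof}
Consider the longest initial part of $[0,t_1]$ on which $\hat w\le\mu/16$ and $c_0\le\frac23$. There the drift of $w$ is at most $\mu(\frac1{64}+\frac1{16}+\frac18-\frac14)<0$. So $\hat w=O(T^{-7})$ by Lemma \ref{lem:defect}(ii). Hence $c_j$ has defect $O(T^{-6})$ for the drift $\theta c_j+\gamma_j$. This drift is positive, so $\min\{1,\gamma_j\tau\}$ follows it with defect zero. Since $|\theta|t_1\le1$, Lemma \ref{lem:defect}(iii) gives the first estimate on this part. As $\gamma_0\tau\le\frac12$, both inequalities defining the part remain strict. It is therefore all of $[0,t_1]$.

At all times, the drift of $c_j$ is at least $\gamma_j-|\theta|\ge\frac1{10T}$. The constant barrier $c_j(t_1)$ gives the second estimate. The barrier $\min\{1,t/(10T)\}$ gives $c_0=1-O(T^{-7})$ for $t\ge10T$. From then on, the drift of $w$ is at least
\[
\mu\big(\tfrac1{16}-\tfrac1{64}-O(JT^{-3})\big)\ge\mu/32\ge2/T.
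\]
The barrier $\min\{1,-1+2(t-10T)/T\}$ gives the estimate for $w$. \qed
\end{proof}

For $s\in\{\pm1\}^m$, let $z^s$ be the sign vector with block values $c=\one$, $w=1$, $u=-\one$ and $\ell=s$. Then $\phi(z^s)=g(s)/\rho_0$.

\begin{lemma}\label{lem:near}
Let $\sigma\in(0,2]$ depend continuously on $\vartheta$. There are intervals $I_s$ as in Proposition \ref{prop:tent} such that, for $\vartheta\in I_s$, we have $\|x^k-z^s\|_\infty\le\frac14$ whenever $kh\in[11T,12T]$.
\end{lemma}
\begin{proof}
By \eqref{ramps} and Lemma \ref{lem:clock}, on $[0,t_1]$ we have, coordinatewise,
\[
\sum\nolimits_j\beta_j(1-c_j)=\tilde b(\tau)+O(T^{-3/2}).
\]
Consider the period in which $\tau\in[T,T+L]$, and use $\tau-T$ as the time. There $\rho u-PU+\tilde b=\theta u+Hu+b$, and $1/\dot\tau=\nu+O(L/T)$ with $\nu=1/(1+\vartheta)$. By Lemma \ref{lem:defect}(i), the path $(u,\ell)$ is an $O(L^2/T)$-solution of \eqref{forced} at speed $\nu$. Since $L^2/T=O(1/K)$, it is an $\varepsilon_0$-solution for large $K$.

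Each iterate is continuous in $\vartheta$ by Lemma \ref{lem:spec}. So are $h$ and the time at which $\tau$ takes a given value. Thus Proposition \ref{prop:tent}(ii) applies. For $\vartheta\in I_s$, the point $(u,\ell)$ is within $\frac1{200}$ of $(-\one,s)$ at the time $t_2$ when $\tau=T+L$.

After $t_2$, the force $\sum_j\beta_j(1-c_j)$ is $O(T^{-3/2})$. As long as $(u,\ell)$ is within $\frac1{10}$ of $(-\one,s)$, the drifts of $u$ in \eqref{system} are therefore negative, and the drift of $\ell_i$ has the sign $s_i$. By Lemma \ref{lem:defect}(ii) with constant barriers, the distance stays below $\frac1{200}+O(T^{-7})$ up to the time $12T$. Lemma \ref{lem:clock} covers the remaining blocks. \qed
\end{proof}

\begin{lemma}\label{lem:stop}
For $\vartheta\in I_s$, the DCA stops at $Y(z^s)$ within $12TN/\sigma$ iterations.
\end{lemma}
\begin{proof}
Write $z=z^s$ and $Z=Y(z)$, and let $kh\in[11T,12T]$. Then $x_i^kz_i\ge\frac34$ for all $i$. For $Y=Y(x,S)\in\F$ we have $\E_Yq_0\ge0=q_0(z)$. So \eqref{lip} and Lemma \ref{lem:spec}, in which $|\omega|\le\frac1{10}$, give
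\[
\langle\oC-\rho W^k,Y-Z\rangle\ge\Big(\frac32\rho-\frac\rho{10}-\frac1{30}\Big)\|x-z\|_1\ge\|x-z\|_1 .
\]
Put $e_k=\|Y^k-Z\|/\sqrt N$. By \eqref{vi},
\[
e_{k+1}^2+h\|x^{k+1}-z\|_1\le e_ke_{k+1}.
\]
By \eqref{lip}, $\|x^{k+1}-z\|_1\ge\max\{e_{k+1}^2/6,\,e_{k+1}/\sqrt3\}\ge e_{k+1}(1+e_{k+1})/12$. Therefore either $e_{k+1}=0$ or
\[
(1+h/12)(1+e_{k+1})\le1+e_k .
\]
We have $e_k\le\sqrt{12R}$, $h\le1$ and $\log R=O(\log T)$. So $e_k$ vanishes by the time $11T+O(\log T)$, and then $e_{k+1}=0$ as well. For large $K$ this happens before the time $12T$. \qed
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $g$ be a multilinear quadratic polynomial in $m\ge2$ variables with integer coefficients. One can compute in polynomial time a rational instance of \eqref{qap} of order $n\le m^{O(1)}$ and a rational $\rho_0>0$ with the following properties.
\begin{itemize}
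\item[(i)] The optimal value is $\min g$. For every $\rho\ge\rho_0/2$, the global minimizers of \eqref{pen} are exactly the lifted optimal permutations.
\item[(ii)] Suppose that Assumption \ref{ass} holds, and that $\sigma$ is a continuous function of $\rho\in[0.9\rho_0,1.1\rho_0]$ with $0<\sigma\rho\le1$. Then this interval contains disjoint closed intervals $I_s$, $s\in\{\pm1\}^m$, of positive length and in reflected Gray code order, with the following property. For $\rho\in I_s$, the DCA stops within $m^{O(1)}/(\sigma\rho)$ iterations at the lift of a permutation $X_s$ of value $g(s)$. The permutations $X_s$ are distinct.
\item[(iii)] The choice $\sigma=1/\|\oC+\rho I\|$ is admissible in (ii), and for it these runs take $m^{O(1)}$ iterations.
\end{itemize}
\end{theorem}
\begin{proof}
Multiply $A$ and $C$ in the above instance by $\rho_0$. The iterates do not change if $\rho$ is multiplied and $\sigma$ is divided by $\rho_0$. So (i) is Lemma \ref{lem:inst}(ii), and (ii) follows from Lemmas \ref{lem:near} and \ref{lem:stop} with $X_s=X(z^s)$. For (iii), the diagonal entry of $\oC$ at the forbidden cell $(n,1)$ is positive. Hence $\rho\le\|\oC+\rho I\|\le m^{O(1)}\rho$ on the interval. \qed
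\end{proof}

\begin{remark}
The data have entries of both signs. Adding multiples of $E$ to $A$, $B$ and $C$ makes them nonnegative and changes $\langle\oC,Y\rangle$ by a constant on $\Omega$. For the same $\rho$ and $\sigma$, the iterates are unchanged. So (i) and (ii) also hold for nonnegative data, with all values shifted by a known constant. The statements on ratios below refer to the unshifted data.
\end{remark}

\section{The choice of the penalty parameter}

Throughout this section, Assumption \ref{ass} holds and $\sigma=1/\|\oC+\rho I\|$. The gap of a permutation is its excess over the optimal value, divided by the optimal value.

\begin{corollary}\label{cor:hard}
There is a constant $c$ with the following property. Given an integer $\Gamma\ge1$ in binary and a rational QAP in which every permutation has value at least $1$, it is NP-hard to distinguish between two cases:
\begin{itemize}
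\item[(a)] for all $\rho$ in some interval of positive length, the DCA stops within $n^c$ iterations at a permutation of value $1$;
\item[(b)] there is no $\rho>0$ for which the DCA stops at a permutation of value at most $\Gamma$.
\end{itemize}
\end{corollary}
\begin{proof}
Let $k_1,\dots,k_m$ be an instance of the NP-complete partition problem \cite{Karp}. Apply Theorem \ref{thm:main} to the multilinear form of $g(s)=1+\Gamma(\sum_ik_is_i)^2$. If $s$ solves the instance, then (a) holds on $I_s$. If there is no solution, every permutation has value at least $1+\Gamma$. \qed
\end{proof}

Thus, unless ${\rm P}={\rm NP}$, no polynomial-time procedure always returns a permutation within a prescribed factor of what the DCA returns with its best $\rho$. This applies to bisection, to grid search and to any other rule, however adaptively it chooses its trial values. The next result is unconditional, and concerns both quantities plotted in Figure 1 of \cite{JZD}.

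\begin{corollary}\label{cor:osc}
For all integers $m\ge2$ and $\Gamma\ge1$ there are a QAP of order $m^{O(1)}$, a number $k_0\le m^{O(1)}$ and an interval of exact penalty parameters with the following properties.
\begin{itemize}
\item[(i)] The interval contains an increasing sequence of $2^{m-1}+1$ parameters for which the DCA stops within $k_0$ iterations at a permutation, with gap alternately $0$ and $2\Gamma$.
\item[(ii)] For every $k\ge k_0$, it contains an increasing sequence of $2^{m+1}-1$ parameters for which ${\rm rank}(Y^k)$ is alternately equal to one and greater than one.
\end{itemize}
\end{corollary}
\begin{proof}
Take $g(s)=1+\Gamma(1+s_m)$. The last letter changes $2^{m-1}$ times along the reflected Gray code, which gives (i). The matrix $Y^k$ is continuous in $\rho$, and it takes different rank one values on consecutive intervals $I_s$. Since $\Omega$ contains only finitely many rank one matrices, $Y^k$ has higher rank somewhere between any two of these intervals. \qed
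\end{proof}

The number of alternations is $2^{n^{\Omega(1)}}$. For the gap, only the power of $n$ can be improved when the number of iterations is polynomial.

\begin{proposition}
Fix a QAP of order $n\ge2$, a real number $v$ and an integer $k\ge1$. The set of $\rho>0$ for which some run of the DCA stops within $k$ iterations at a permutation of value at most $v$ has at most $2^{(nk)^{O(1)}}$ connected components.
\end{proposition}
\begin{proof}
We describe the set by a formula over the reals. Quantify existentially over $\sigma$, the iterates and the subgradients, writing positive semidefinite matrices as Gram matrices. The step size is fixed by $\sigma>0$ and $\sigma^2\|\oC+\rho I\|^2=1$. The subgradient condition says that $W^j\succeq0$, ${\rm tr}\,W^j=1$ and $\xi^TY^j\xi\le\langle W^j,Y^j\rangle\|\xi\|^2$ for all $\xi$. Each projection is expressed by $Y^{j+1}\in\Omega$ and the inequality \eqref{vi} for all $Z\in\Omega$. The stopping condition and the conditions on rank and value are polynomial. The formula has one free variable, two blocks of $(nk)^{O(1)}$ quantified variables, and $(nk)^{O(1)}$ polynomials of bounded degree.

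By Renegar's theorem \cite{Renegar}, a formula with one free variable, two quantifier blocks of at most $e$ variables and $p$ polynomials of degree at most $d\ge2$ is equivalent to a quantifier-free formula with $(pd)^{O(e^2)}$ polynomials of degree $(pd)^{O(e^2)}$. The truth value can change only at a root of one of these polynomials that is not identically zero. \qed
\end{proof}

\section{Conclusion}

We have shown that tuning the penalty parameter of the proximal DCA can contain the whole difficulty of binary quadratic optimization, even in a range where the penalty is exact and the relevant runs take polynomially many iterations. The result assumes exact subproblem solutions, a fixed parameter in each run, and a start at the least-norm DNN solution. It is a worst-case statement: the instances are highly symmetric and their order is a polynomial of large degree, which we have not tried to reduce. It does not contradict the success of bisection on the benchmarks of \cite{JZD}. It remains open whether $2^{\Omega(n)}$ oscillations can occur, and whether tuning becomes tractable after a random perturbation of the data.

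\begin{thebibliography}{99}

\bibitem{Brezis} Br\'ezis, H.: Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam (1973)

\bibitem{GS} Gao, Y., Sun, D.: A majorized penalty approach for calibrating rank constrained correlation matrix problems. Technical report, National University of Singapore (2010)

\bibitem{GJM} G\"artner, B., Jaggi, M., Maria, C.: An exponential lower bound on the complexity of regularization paths. J. Comput. Geom. 3, 168--195 (2012)

\bibitem{Grig} Grigoriev, D.: Complexity of Positivstellensatz proofs for the knapsack. Comput. Complexity 10, 139--154 (2001)

\bibitem{JZD} Jiang, Z., Zhao, X., Ding, C.: A proximal DC approach for quadratic assignment problem. arXiv:1908.04522, version of August 2019

\bibitem{Karp} Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85--103. Plenum, New York (1972)

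\bibitem{KB} Koopmans, T.C., Beckmann, M.: Assignment problems and the location of economic activities. Econometrica 25, 53--76 (1957)

\bibitem{KKP} Ku\v{z}el, R., Koniorczyk, M., Povh, J.: Linear and quadratic penalties for cardinality constraints in unconstrained binary optimization. arXiv:2611.27623 (2026)

\bibitem{LNN} Le, T.Q., Nguyen, A.T., Nguyen, V.A.: Provably data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2602.02406 (2026)

\bibitem{MY} Mairal, J., Yu, B.: Complexity analysis of the Lasso regularization path. In: Proc. 29th International Conference on Machine Learning (2012)

\bibitem{PR} Povh, J., Rendl, F.: Copositive and semidefinite relaxations of the quadratic assignment problem. Discrete Optim. 6, 231--241 (2009)

\bibitem{QPBQ} Qian, Y., Pan, S., Bi, S., Qi, H.: Error bounds for rank-one DNN reformulation of QAP and DC exact penalty approach. arXiv:2403.11210 (2024)

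\bibitem{QPL} Qian, Y., Pan, S., Liu, Y.: Calmness of partial perturbation to composite rank constraint systems and its applications. arXiv:2102.10373 (2021)

\bibitem{Renegar} Renegar, J.: On the computational complexity and geometry of the first-order theory of the reals, Parts I--III. J. Symbolic Comput. 13, 255--352 (1992)

\bibitem{SG} Sahni, S., Gonzalez, T.: P-complete approximation problems. J. ACM 23, 555--565 (1976)

\bibitem{Sharma} Sharma, D.: Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887 (2026)

\bibitem{SO} \v{S}\'{\i}ma, J., Orponen, P.: Continuous-time symmetric Hopfield nets are computationally universal. Neural Comput. 15, 693--733 (2003)

\bibitem{ZKRW} Zhao, Q., Karisch, S.E., Rendl, F., Wolkowicz, H.: Semidefinite programming relaxations for the quadratic assignment problem. J. Comb. Optim. 2, 71--109 (1998)

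\end{thebibliography}

\end{document}
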